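\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\def\X{\bm X}\def\Y{\bm Y}\def\U{\bm U}\def\D{\bm D}\def\A{\bm A}
\def\bSig{\bm\Sigma}\def\bmu{\bm\mu}
\def\one{\mathbf 1}
\def\hth{\hat\theta_n}
\def\cH{\mathcal H}
\newcommand{\av}[1]{\langle #1\rangle}
\def\topr{\stackrel{p}{\longrightarrow}}
\def\tod{\stackrel{d}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Necessary and sufficient conditions for normal inference\\ on kurtosis of elliptical distributions}
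\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kurtosis parameter measures how far the tails of an elliptical distribution depart from those of a normal one. Its U-statistic estimator has so far been analysed for growing dimension, bounded eighth moments and covariance matrices without dominant eigenvalues. We remove all three restrictions. Assuming only that the kurtosis exists, we give necessary and sufficient conditions for ratio consistency, and for asymptotic normality under an arbitrary norming sequence. We then show that a single jackknife confidence interval is valid whenever the estimator is asymptotically normal, and we prove a Berry--Esseen bound with an absolute constant. Several examples illustrate the criterion. One of them shows that the existing limit theorem needs an additional condition.
\end{abstract}

\section{Introduction}
Heavy tails and strong common factors often occur together, asset returns being a familiar case. Elliptical distributions accommodate both. They are the laws of the vectors
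\begin{align}\label{model}
\X=\bmu+\xi\bSig^{1/2}\U\in\mathbb R^p,
\end{align}
with $\bSig$ positive definite, $\U$ uniform on the unit sphere, and an independent radius $\xi\ge0$ scaled so that $\E\xi^2=p$. Given $\bSig$, all fourth central moments of $\X$ are determined by the kurtosis parameter
\[
\theta=\frac{\E\xi^4}{p(p+2)}.
\]

Several estimators of $\theta$ are available in high dimensions. \citet{KBF} averaged coordinatewise estimators, and obtained confidence intervals from a single coordinate of sub-Gaussian data. \citet{WL} used the variance of $\|\X\|_2^2$ and proved consistency for $p$ proportional to the sample size $n$. The work closest to ours is \citet{ZXW}, who introduced a ratio $\hth$ of U-statistics. They assumed
\begin{align}\label{old}
p\to\infty,\qquad \tr\bSig^4\to\infty,\qquad \tr\bSig^4/\tr^2\bSig^2\to0,\qquad \E\xi^8=O(p^4).
\end{align}
Under \eqref{old} they proved consistency and stated a central limit theorem in two cases. In case (i), $\var(\xi^2/p)\sim\tau/p$ and $\var\{(\xi^2/p-1)^2\}\sim2\tau^2/p^2$. In case (ii), $\var(\xi^2/p)$ has constant order. Each case has its own variance and its own confidence interval. Condition \eqref{old} excludes fixed dimension, models with a few strong factors, and $t$ distributions with at most eight degrees of freedom.

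General results do not close this gap. The limit theorems of \citet{Hall}, \citet{DKP} and \citet{HLDG} for U-statistics with $n$-dependent kernels require at least square integrable kernels, which here means $\E\xi^8<\infty$. Heavy-tailed moment ratios were studied by \citet{OVG} and \citet{ALT}, but for one fixed univariate law.

We determine exactly when $\hth$ is asymptotically normal, with no restriction on how $p\ge2$, $\bSig$ and the law of $\xi$ vary with $n$. There are four contributions: (1) a necessary and sufficient condition for ratio consistency, which involves $\xi$ alone; (2) necessary and sufficient conditions for a normal limit under any norming, which allow infinite variance, unbounded $\theta$ and a vanishing influence function; (3) one confidence interval that is valid in all these normal cases; and (4) a dimension-free Berry--Esseen bound. We also show that the central limit theorem of \citet{ZXW} can fail under its stated hypotheses, and we identify the missing condition.

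Section \ref{s:meth} defines the estimator and its standard error. The theorems are in Section \ref{s:thm}, the examples in Section \ref{s:ex}, and the proofs in Appendix \ref{app}.

\section{Main results}
\subsection{Methodology}\label{s:meth}
For each $n\ge5$, let $\X_1,\dots,\X_n$ be i.i.d.\ from \eqref{model}, with $p\ge2$ and $\E\xi^4<\infty$. Every ingredient of the model may depend on $n$, and there is no other standing assumption. Write $\av{f}$ for the average of a kernel $f$ over all ordered tuples of distinct observations. \citet{ZXW} use
\begin{gather*}
T_1=\tfrac14\av{(\|\X_1-\X_2\|_2^2-\|\X_3-\X_4\|_2^2)^2},\qquad
T_2=\tfrac14\av{\|\X_1-\X_2\|_2^2\|\X_3-\X_4\|_2^2},\\
T_3=\tfrac14\av{\{(\X_1-\X_2)^\top(\X_3-\X_4)\}^2}.
\end{gather*}
With $M=\frac12\av{\|\X_1-\X_2\|_2^4}=T_1+2T_2$ and $B=T_2+2T_3$, their estimator is
\[
\hth=\frac{T_1+T_2-2T_3}{T_2+2T_3}=\frac MB-1 .
\]
Let $M^{(i)}$ and $B^{(i)}$ be computed without $\X_i$. We define a standard error $\hat a_n$ by
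\begin{align}\label{se}
J_n^2=\frac{n-1}{nB^2}\sum_{i=1}^n\bigl\{M^{(i)}-(1+\hth)B^{(i)}\bigr\}^2,\qquad
\hat a_n^2=\max\Bigl\{J_n^2-\frac{16T_3^2}{n^2T_2^2},\ \frac{J_n^2}2\Bigr\}.
\end{align}
The subtraction is needed because the jackknife counts second-order Hoeffding terms twice \citep{ES}. If $B=0$, we put $\hth=\hat a_n=0$.

The results are expressed through
\[
W=\frac{\xi^2}p,\quad Z=(W-1)^2,\quad \Y=\frac{\X-\bmu}{\sqrt{\tr\bSig}},\quad
\rho_k=\frac{\tr\bSig^k}{\tr^k\bSig},\quad \lambda=\frac{\lambda_{\max}(\bSig)}{\tr\bSig}.
\]
Put $\rho=\rho_2$, $b=1+2\rho$ and $v=\var(\|\Y\|_2^2)=\theta b-1$. The influence function of $\hth$ is the mean-zero variable
\[
\psi=\theta+\frac1b\Bigl(\|\Y\|_2^4-2\theta\|\Y\|_2^2-4\theta\,\frac{\Y^\top\bSig\Y}{\tr\bSig}\Bigr).
\]

\subsection{Consistency and asymptotic normality}\label{s:thm}
\begin{theorem}\label{t:cons}
We have $\hth/\theta\topr1$ if and only if
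\begin{align}\label{L}
\E\bigl[\xi^4\one\{\xi^4>\varepsilon n\E\xi^4\}\bigr]=o(\E\xi^4)\quad\text{for every }\varepsilon>0.
\end{align}
\end{theorem}
Thus the covariance matrix plays no role in consistency. The last condition in \eqref{old} alone implies \eqref{L} and $\theta=O(1)$. Our main result is the following.

\begin{theorem}\label{t:main}
Let $a_n>0$ be any sequence. Then $(\hth-\theta)/a_n\tod N(0,1)$ if and only if the following three conditions hold:
\begin{itemize}
\item[\rm(C1)] $\E[Z\one\{Z>\varepsilon na_n\}]=o(a_n)$ for every $\varepsilon>0$;
\item[\rm(C2)] $\theta(v+\lambda^2)=o(na_n)$;
\item[\rm(C3)] $\displaystyle \frac1n\E[\psi^2\one\{Z\le na_n\}]+\frac{16\rho^2}{n^2}=a_n^2\{1+o(1)\}$.
\end{itemize}
\end{theorem}
Condition (C1) limits the effect of rare radii, and (C2) excludes chi-square components. Condition (C3) identifies the variance. Its second term comes from a degenerate U-statistic, and it can be the dominant one. The norming need not be known in practice.

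\begin{theorem}\label{t:ci}
If $(\hth-\theta)/a_n\tod N(0,1)$ for some sequence $a_n>0$, then $\hat a_n/a_n\topr1$. Hence the coverage probability of
\begin{align}\label{ci}
[\hth-z_{\alpha/2}\hat a_n,\ \hth+z_{\alpha/2}\hat a_n],\qquad z_{\alpha/2}=\Phi^{-1}(1-\alpha/2),
\end{align}
tends to $1-\alpha$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

Suppose now that $\E\xi^8<\infty$, and let $\eta_m=\E\xi^{2m}/\E(\chi_p^2)^m$. Then $\sigma^2=\E\psi^2$ is given exactly by
\begin{align}\label{sig}
\sigma^2=(\eta_4-4\theta\eta_3+4\theta^3-\theta^2)
+8(\eta_4-2\theta\eta_3+\theta^3)\frac{\rho+4\rho_3+4\rho_4}{b^2}
+8\eta_4\frac{\rho^2+2\rho_4}{b^2}.
\end{align}

\begin{corollary}\label{c:lin}
Let $0<\sigma<\infty$ and $\theta(v+\rho)=o(\sqrt n\sigma)$. Then $\sqrt n(\hth-\theta)/\sigma\tod N(0,1)$ if and only if
\begin{align}\label{lind}
\E[Z^2\one\{Z>\varepsilon\sqrt n\sigma\}]=o(\sigma^2)\quad\text{for every }\varepsilon>0.
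\end{align}
\end{corollary}

\begin{theorem}\label{t:be}
There is an absolute constant $C$ such that, whenever $0<\sigma<\infty$,
\[
\sup_x\Bigl|\P\Bigl(\frac{\sqrt n(\hth-\theta)}\sigma\le x\Bigr)-\Phi(x)\Bigr|
\le C\Bigl\{\E\min\Bigl(\frac{\psi^2}{\sigma^2},\frac{|\psi|^3}{\sqrt n\sigma^3}\Bigr)
+\frac{\theta(v+\rho)}{\sqrt n\sigma}+\sqrt{\frac\theta n}\Bigr\}.
\]
\end{theorem}

\begin{remark}
Under \eqref{old} we have $\rho\to0$, $\rho_3=o(\rho)$ and $\rho_4=o(\rho^2)$. In case (i) of \citet{ZXW}, put $\delta=(\tau-2)/p$. The first term of \eqref{sig} is the quantity $r_1=2\delta^2+o(p^{-2})$ of their appendix, and the other two coefficients are $8\delta+o(1/p)$ and $8+o(1)$. Since $\rho\ge1/p$, we get $\sigma^2\sim2(\delta+2\rho)^2\asymp\rho^2$, which is their variance. In case (ii), $\sigma^2$ differs from their variance by $o(1)$, and we take the latter to be bounded away from zero. In both cases $\theta(v+\rho)=O(\sigma)$. So their conclusion holds exactly when \eqref{lind} does. Their proof applies the classical central limit theorem to a triangular array, and Example \ref{e:pois} shows that \eqref{lind} is not automatic.
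\end{remark}

\subsection{Examples}\label{s:ex}
\begin{example}[Normal distribution]
Here $\sigma^2=8(\rho^2+2\rho_4)/b^2$ and $\theta(v+\rho)=3\rho\le C\sigma$. Since $\psi$ is a quartic polynomial in normal variables, $\E|\psi|^3\le C\sigma^3$. Theorem \ref{t:be} therefore gives the bound $C/\sqrt n$ simultaneously for all $p$ and $\bSig$. For an equicorrelation matrix with correlation $r>0$ and $p\to\infty$, we find $\sigma^2\to24r^4/(1+2r^2)^2$. The formula of case (i) would give $8r^4$.
\end{example}

\begin{example}[Multivariate $t$ distribution]
Let $\X=\bmu+\sqrt A\,\bSig^{1/2}\bm z$, where $\bm z\sim N(\bm0,\bm I_p)$ is independent of $A=(\nu-2)/\chi^2_\nu$ and $\nu>4$ is fixed. Let $p$ and $\bSig$ be arbitrary. Then $W=A\|\bm z\|_2^2/p$, and $\P(Z>x)\asymp x^{-\nu/4}$ for $x\ge1$, uniformly in $p$. In particular, $\hth$ is consistent.

If $\nu>8$, then $Z^2$ is uniformly integrable and $\sigma^2\ge\var\E(\psi\mid A)=\var(A^2-2\theta A)>0$. Corollary \ref{c:lin} gives a normal limit with $a_n=\sigma/\sqrt n$.

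If $\nu=8$, then $\sigma=\infty$. Put $\zeta=\bm z^\top\bSig\bm z/\tr\bSig$. The difference $\psi-A^2\zeta^2/b$ is bounded in $L^2$, and $\E[A^4\one\{A^2\le x\}]=\frac{27}4\log^+x+O(1)$. Conditioning on $\bm z$ gives $\E[\psi^2\one\{Z\le x\}]\sim\frac{27}4b^{-2}\E\zeta^4\log x$ as $x\to\infty$, uniformly in $p$ and $\bSig$. Hence (C1)--(C3) hold with
\[
a_n^2=\frac{27(1+12\rho+12\rho^2+32\rho_3+48\rho_4)}{8b^2}\cdot\frac{\log n}n ,
\]
and the interval \eqref{ci} remains valid.

If $4<\nu<8$, no norming gives a standard normal limit. Indeed, with $t=na_n$, (C2) forces $t\to\infty$ and (C1) forces $nt^{-\nu/4}\to0$. By Lemma \ref{l:psi}(a), $\E[\psi^2\one\{Z\le t\}]=O(t^{2-\nu/4})$, so (C3) fails.
\end{example}

\begin{example}[Vanishing influence function]
Let $\bSig=\bm I_p$ and $v\ge0$. Let $W$ have mean one and take values in $\{1+v\pm\sqrt{v(1+v)}\}$, so that $\var W=v$. The choice $v=0$ is the uniform law on a sphere. Then $b\psi=W^2-2(1+v)W+1+v=0$ and $\lambda=\rho=1/p$. By Theorem \ref{t:main}, $\hth$ is asymptotically normal if and only if $p\to\infty$ and $pv\to0$. In that case
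\[
np(\hth-\theta)\tod N(0,16),
\]
and the correction in \eqref{se} is essential.
\end{example}

\begin{example}[A Poisson limit]\label{e:pois}
Let $p=n$ and $\bSig=\bm I_p$. Let $W-1$ be symmetric, with $Z=\sqrt{2/n}$ with probability $1/n$ and $Z=1/n$ otherwise. Then $\E Z\sim1/p$ and $\var Z\sim2/p^2$. So \eqref{old} and the hypotheses of case (i) hold with $\tau=1$, and the proposed norming is $a_n=\sqrt2n^{-3/2}$. Here $b\psi=Z-\E Z+c_n(W-1)$ with $c_n=O(1/n)$. Lemma \ref{l:lim}, with $t=\sqrt{2/n}$ and $\gamma=0$, gives
\[
(\hth-\theta)/a_n=\#\{i:Z_i=t\}-1+o_p(1)\tod\mathrm{Poisson}(1)-1 .
\]
\end{example}

\section{Conclusions}
We have characterized ratio consistency and asymptotic normality of the U-statistic kurtosis estimator over all sequences of multivariate elliptical laws for which the parameter exists. The interval \eqref{ci} is valid throughout the normal domain, so no choice between tail regimes or covariance structures is needed there. The study is theoretical, and we have not assessed small-sample coverage numerically. Inference outside the normal domain, for instance for $t$ distributions with $4<\nu<8$, is not treated here.

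\appendix
\section{Proofs and supporting lemmas}\label{app}
By invariance we take $\bmu=\bm0$ and $\tr\bSig=1$, so that $\X=\Y$. The letters $c$ and $C$ denote positive absolute constants. For a random variable, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_4$ the $L^4$ norm. The first lemma collects known results.

\begin{lemma}\label{l:known}
\begin{itemize}
\item[\rm(a)] If $f$ is a polynomial of degree at most four in $\U_1,\dots,\U_n$, then $\|f\|_4\le9\|f\|$ and $\P(|f|\ge\|f\|/2)\ge c_0$, where $c_0>0$ is absolute.
\item[\rm(b)] For each $n$, let $y_1,\dots,y_n$ be i.i.d., and suppose that $\sum_iy_i$ converges in law. Then the limiting characteristic function has no zeros. For every $x>0$, both $n\E\min(y_1^2,x^2)$ and $n\E[y_1\one\{|y_1|\le x\}]$ are bounded. Moreover, $\limsup_nn\P(|y_1|>x)$ tends to zero as $x\to\infty$, and it equals zero for all $x>0$ if the limit is normal or constant.
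\item[\rm(c)] If a real array $(y_{nj})$ is adapted to filtrations $(\mathcal F_{nj})$ and $\prod_j\E(e^{\mathrm iy_{nj}}\mid\mathcal F_{n,j-1})\topr z$ for a constant $z\ne0$, then $\E\exp(\mathrm i\sum_jy_{nj})\to z$.
\end{itemize}
\end{lemma}
\begin{proof}
Multiplying spherical harmonics of degree $k$ by $3^{-k/2}$ is a contraction from $L^2$ to $L^4$ \citep{We,Be}. This property tensorizes, which gives the first claim of (a). The second follows by the Paley--Zygmund inequality. Part (b) is contained in the classical convergence criterion for infinitely divisible limits \citep[Chapter 15]{Ka}. Part (c) is the basic lemma of the principle of conditioning \citep{Ja}.
\end{proof}

Put $\theta_0=p/(p+2)$. For symmetric $\A$ we have
\[
\E(p\U^\top\A\U)^2=\theta_0(\tr^2\A+2\tr\A^2);
\]
see Lemma A.1 of \citet{ZXW}. Define
\[
Q=\Y^\top\Y=WV,\qquad R=\Y^\top\bSig\Y=WV',\qquad V=p\U^\top\bSig\U,\qquad V'=p\U^\top\bSig^2\U,
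\]
and let $q=Q-1$, $r=R-\rho$, $\D=\Y\Y^\top-\bSig$ and $G_{ij}=\Y_i^\top\Y_j$. The moment formula gives
\begin{equation}\label{mom}
\begin{gathered}
\var V\le\min(v,2),\qquad \var V'\le2\rho_4,\qquad \E Z\le v,\\
\E R^2=\theta(\rho^2+2\rho_4)\le3\theta\rho^2,\qquad \E G_{12}^4=3\theta\,\E R^2 .
\end{gathered}
\end{equation}
We shall use the two scales
\[
\kappa=\theta(v+\rho),\qquad \kappa_0=\theta(v+\lambda\sqrt\rho)\le\kappa .
\]
Note that $\lambda^2\le\rho\le\lambda\le1$, $\rho_4\le\lambda^2\rho$, $\theta\ge\theta_0\ge1/2$ and $-2\rho\le\theta-1\le v\le3\theta$. Consequently
\begin{equation}\label{el}
\begin{gathered}
\theta^2\rho\le\kappa\le3\theta v+\rho,\qquad \sqrt{\rho v}\le C\min(\kappa,\kappa^{3/4}),\\
(\theta-1)^2+|\theta-1|\sqrt\rho+\theta^2\lambda\sqrt\rho+\theta^2\rho^2\le C\kappa_0 .
\end{gathered}
\end{equation}
A kernel is called degenerate if integrating out any one argument gives zero. A degenerate kernel $f$ of order $m\le4$ satisfies $\|\av f\|\le Cn^{-m/2}\|f\|$. Finally, let
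\[
S=\sum_{i=1}^n\psi_i,\qquad Z_*=\max_iZ_i,\qquad N=M-(1+\theta)B,
\]
so that $\hth-\theta=N/B$ when $B>0$.

\begin{lemma}\label{l:dec}
We have
\begin{align}\label{dec}
N=\frac{bS}n+\av K+\Delta,\qquad K=-2\theta h+k-4q_1G_{12},
\end{align}
where $h=\tr\D_1\D_2$ and $k=-\theta q_1q_2+2(\theta-1)G_{12}+4(1+\theta)\Y_1^\top\bSig\Y_2$. The three kernels in $K$ are degenerate, and $\Delta$ is a sum of degenerate U-statistics. Moreover:
\begin{itemize}
\item[\rm(a)] $\theta\|h\|\le3\kappa$, $\|k\|\le C\kappa_0$ and $\|\Delta\|\le C\kappa n^{-3/2}$.
\item[\rm(b)] The kernel $q_1G_{12}\one\{Z_1\le x\}$ is degenerate, with squared norm at most $C\rho v(1+\sqrt x)$. Also $n\av{q_1G_{12}}=O_p(1)(\kappa+\kappa^{3/4}Z_*^{1/4})$.
\item[\rm(c)] $B=b+2\av{q_1+2r_1}+\Delta'$, where $\|q+2r\|\le C\sqrt\theta$ and $\Delta'$ is a sum of degenerate U-statistics with $\|\Delta'\|\le C\theta/n$. If $\theta=o(n)$, then $T_2$, $T_3/\rho$ and $B/b$ tend to one in $L^2$.
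\end{itemize}
\end{lemma}
\begin{proof}
Expand the squares and use $G_{12}^2=\rho+r_1+r_2+h$. This gives
\begin{align*}
M&=\av{Q_1^2}+b+2\av{q_1+2r_1}+\av{q_1q_2+2h-4G_{12}-4q_1G_{12}},\\
T_2&=1+2\av{q_1}+\av{q_1q_2-2G_{12}}-2\av{q_1G_{23}}+\av{G_{12}G_{34}},\\
T_3&=\rho+2\av{r_1}+\av{h-2\Y_1^\top\bSig\Y_2}-2\av{\Y_2^\top\D_1\Y_3}+\av{G_{12}G_{34}}.
\end{align*}
Hence \eqref{dec} holds with $\Delta=(1+\theta)\av{2q_1G_{23}+4\Y_2^\top\D_1\Y_3-3G_{12}G_{34}}$. Degeneracy follows from $\E\D=\bm0$ and the symmetry of $\Y$. By \eqref{mom},
\begin{gather}
\|h\|^2=\E G_{12}^4-2\E R^2+\rho^2=(3\theta^2-2\theta)(\rho^2+2\rho_4)+\rho^2\le9\theta^2\rho^2,\label{hn}\\
\|q\|^2=v,\qquad\|G_{12}\|^2=\rho,\qquad\|\Y_1^\top\bSig\Y_2\|^2=\rho_4,\qquad\|\Y_2^\top\D_1\Y_3\|^2\le\E R^2 .\notag
\end{gather}
Together with \eqref{el}, these bounds prove (a) and (c).

For (b), the Cauchy--Schwarz inequality and Lemma \ref{l:known}(a), both applied given the radii, yield
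\[
\E(q_1^2G_{12}^2\mid W_1,W_2)=W_2\E(q_1^2R_1\mid W_1)\le C\rho W_1W_2\E(q_1^2\mid W_1).
\]
Since $W\le1+\sqrt Z$, this proves the norm bound. The variable $q_iG_{ij}$ is odd in each of $\U_i$ and $\U_j$. So the truncated kernel is degenerate, and terms with different pairs $\{i,j\}$ are uncorrelated given the radii. Therefore
\[
\E\bigl(n^2\av{q_1G_{12}}^2\mid W_1,\dots,W_n\bigr)\le C\rho(1+Z_*^{1/2})\av{W_1}\av{\E(q_1^2\mid W_1)}.
\]
The last two averages have means $1$ and $v$. Markov's inequality and \eqref{el} finish the proof.
\end{proof}

\begin{lemma}\label{l:psi}
Let $\phi(W)=\E(\psi\mid W)$ and $\phi_2(W)=\{\E(\psi^2\mid W)\}^{1/2}$.
\begin{itemize}
\item[\rm(a)] $Z/12-C\kappa_0\le\phi(W)\le\phi_2(W)\le C(Z+\kappa_0)$.
\item[\rm(b)] $\E[\psi^2\one\{Z\le x\}]\le C(\E[W^4\one\{Z\le x\}]+\theta^3)\le C(\theta x+\theta^3)$ for $x>0$.
\item[\rm(c)] Let $t=t_n>0$ satisfy $\kappa_0=o(t)$, and let $s\ge0$. Then $S/t\tod N(0,s^2)$ if and only if
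\begin{align}\label{crit}
n\E[Z\one\{Z>\varepsilon t\}]=o(t)\ \text{ for all }\varepsilon>0,\qquad
\frac n{t^2}\E[\psi^2\one\{Z\le t\}]\to s^2 .
\end{align}
In that case there are $\varepsilon_n\to0$ such that $y=\psi\one\{Z\le\varepsilon_nt\}/t$ satisfies
\begin{align}\label{trunc}
n\P(Z>\varepsilon_nt)\to0,\qquad n\E y\to0,\qquad n\E y^2\to s^2,\qquad n\E y^4\to0 .
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
With $m_0=v+(\theta-1)^2\le C\kappa_0$ we have
\begin{align}\label{sq}
b\psi=(Q-\theta)^2-m_0-4\theta r,\qquad\text{and hence}\qquad q^2\le2b\psi+C\kappa_0+8\theta|r| .
\end{align}
By Jensen's inequality and \eqref{el},
\[
b\phi(W)\ge(W-\theta)^2-m_0-4\theta\rho\sqrt Z\ge Z/4-C\kappa_0 .
\]
Next, $Q-\theta=W(V-1)+W-\theta$ and $r=\rho(W-1)+W(V'-\rho)$. By Lemma \ref{l:known}(a), \eqref{mom} and \eqref{el},
\[
\phi_2(W)\le C\bigl\{W^2\var V+Z+m_0+\theta\rho\sqrt Z+\theta(1+\sqrt Z)\lambda\sqrt\rho\bigr\}\le C(Z+\kappa_0).
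\]
This proves (a). Part (b) follows from $|\psi|\le W^2V^2+6\theta Q+\theta$, $\E V^4\le C$, $\E Q^2\le3\theta$ and $\E W^2\le2\theta$.

For (c), note that (a) and Lemma \ref{l:known}(a) give, for any $\varepsilon_n\to0$,
\begin{align}\label{aux}
\E y^4=o(1)\,\E y^2,\qquad 0\le t^{-2}\E[\psi^2\one\{Z\le t\}]-\E y^2\le C\,\P(Z>\varepsilon_nt)
\end{align}
for large $n$. If $\varepsilon_n\to0$ so slowly that $\kappa_0=o(\varepsilon_nt)$, then also
\begin{align}\label{aux2}
-t\,\E y=\E[\phi(W)\one\{Z>\varepsilon_nt\}]\asymp\E[Z\one\{Z>\varepsilon_nt\}].
\end{align}
Assume \eqref{crit}, and choose such $\varepsilon_n$ with $n\E[Z\one\{Z>\varepsilon_nt\}]=o(\varepsilon_nt)$. Then \eqref{trunc} holds, and Lyapunov's theorem gives the limit. If $s=0$, use Chebyshev's inequality instead.

Conversely, let $S/t\tod N(0,s^2)$. Lemma \ref{l:known}(b) gives $n\P(|\psi|>\varepsilon t)\to0$ for every $\varepsilon$. Since $\P(|\psi|\ge\phi_2(W)/2\mid W)\ge c_0$, part (a) gives $n\P(Z>\varepsilon t)\to0$ for every $\varepsilon$. Choose $\varepsilon_n$ as in \eqref{aux2} with $n\P(Z>\varepsilon_nt)\to0$. Then $\sum_iy_i\tod N(0,s^2)$. Put $\alpha_n=n\E y$ and $\beta_n=n\E y^2$. By \eqref{aux},
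\[
\E\Bigl(\sum_iy_i\Bigr)^2\ge\frac{\alpha_n^2+\beta_n}2,\qquad
\E\Bigl(\sum_iy_i\Bigr)^4\le C(\alpha_n^4+\beta_n^2+\beta_n).
\]
Tightness and the Paley--Zygmund inequality show that $\alpha_n^2+\beta_n$ is bounded; this device is used in \citet{GGM}. The fourth moments are then bounded, so the first two moments converge. Thus $\alpha_n\to0$ and $\beta_n\to s^2$. Now \eqref{aux} and \eqref{aux2} give \eqref{crit}.
\end{proof}

\begin{lemma}\label{l:lim}
Suppose that $\theta=o(n)$, and that $t=t_n>0$ satisfies
\[
\theta(v+\lambda^2)=o(t),\qquad \rho/t\to\gamma\in[0,\infty),\qquad Z_*=O_p(t).
\]
Then $\kappa_0=o(t)$ and, with $H=\E(h\mid\U_1,\U_2)/\rho$,
\begin{align}\label{exp}
\frac{nN}{bt}=\frac St-2\gamma n\av H+o_p(1).
\end{align}
If also $S/t$ converges in law to $\mathcal L$, then $n(\hth-\theta)/t$ converges in law to $\mathcal L*N(0,16\gamma^2)$.
\end{lemma}
\begin{proof}
By \eqref{el}, $\kappa\le\rho+o(t)=O(t)$. So $\theta\lambda\sqrt\rho\le(\theta\lambda^2\kappa)^{1/2}=o(t)$, and $\kappa_0=o(t)$. Since $\rho\le\sqrt\rho=O(\sqrt t)$, we have $\rho v(1+\sqrt{xt})=o(t^2)$ for each fixed $x$. By Lemma \ref{l:dec} and $Z_*=O_p(t)$, the terms $\av k$, $\av{q_1G_{12}}$ and $\Delta$ are all $o_p(t/n)$. If $\gamma=0$, then also $\theta\|h\|=o(t)$, and the lemma follows from $B/b\topr1$.

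Let $\gamma>0$. Then $v+\lambda^2=o(\rho)$ and $\rho_4=o(\rho^2)$. As $1/p\le\rho\le\lambda$, we get $\rho\to0$ and $p\to\infty$, so $\theta$, $\theta_0$ and $b$ tend to one. The kernel $\rho H$ is the kernel $h$ of the model with $W\equiv1$. Thus \eqref{hn} gives $\|h\|^2\sim\|\rho H\|^2\sim2\rho^2$. Since $\rho H$ is a projection of $h$, we obtain $\|h-\rho H\|=o(\rho)$. This proves \eqref{exp}.

Let $\cH$ be the integral operator with kernel $H$, and let $H_2$ be the kernel of $\cH^2$. Since $\rho H$ is the Gram kernel of the centered matrix $\E(\D\mid\U)$, we have, with $\A$ ranging over symmetric matrices,
\[
\rho\|\cH\|_{\rm op}=\sup_{\|\A\|_F=1}\var(p\U^\top\bSig^{1/2}\A\bSig^{1/2}\U)\le2\lambda^2 .
\]
Therefore
\begin{align}\label{H}
\|H\|^2\to2,\qquad\|H\|_4=O(1),\qquad\|\cH\|_{\rm op}\to0,\qquad\|H_2\|\le\|\cH\|_{\rm op}\|H\|\to0 .
\end{align}

Following \citet{Hall}, write $n\av H=2\sum_jd_j$ with $d_j=(n-1)^{-1}\sum_{i<j}H_{ij}$. Here $H_{ij}=H(\Y_i,\Y_j)$. Let $\E_j$ denote expectation given $\Y_1,\dots,\Y_{j-1}$. Then $\E_jd_j=0$ and $\|d_j\|_4\le9\|d_j\|=O(n^{-1/2})$. Moreover,
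\[
\sum_j\E_jd_j^2=\frac1{(n-1)^2}\sum_{i,l}\{n-\max(i,l)\}H_2(\Y_i,\Y_l).
\]
The mean of this sum tends to one, and its variance is at most $C(\|H\|_4^4/n+\|H_2\|^2)$. Hence it tends to one in probability.

Fix real $u,w$ and put $f_j=e^{\mathrm iu\psi_j/t}-1$. Lemma \ref{l:known}(b) gives $\|f_j\|=O(n^{-1/2})$. By Taylor's formula,
\[
\E_je^{\mathrm iu\psi_j/t+\mathrm iwd_j}=\E e^{\mathrm iu\psi/t}-\tfrac12w^2\E_jd_j^2+e_j,
\qquad |e_j|\le C_w\bigl\{|\E_jf_jd_j|+\E_j(|d_j|^3+|f_j|d_j^2)\bigr\}.
\]
Here $\E_jf_jd_j=(n-1)^{-1}\sum_{i<j}(\cH f)(\Y_i)$ is a sum of independent centered terms. Its norm is at most $Cn^{-1/2}\|\cH\|_{\rm op}\|f_1\|=o(1/n)$. The other two terms have means $O(n^{-3/2})$. So $\sum_j\E|e_j|\to0$, and also $\sum_j\E(\E_jd_j^2)^2\to0$.

The product over $j$ therefore tends in probability to $\widehat{\mathcal L}(u)e^{-w^2/2}\ne0$, where $\widehat{\mathcal L}$ is the characteristic function of $\mathcal L$. By Lemma \ref{l:known}(c), $(S/t,\sum_jd_j)$ converges in law to $\mathcal L\otimes N(0,1)$. Combine this with \eqref{exp} and $B/b\topr1$.
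\end{proof}

\begin{lemma}\label{l:theta}
If $\hth/\theta\topr1$, then $\theta=o(n)$.
\end{lemma}
\begin{proof}
Suppose that $\ell=\theta/n\ge\delta>0$ along a subsequence. Given the radii, $M$ and $B$ are nonnegative quartic polynomials in the $\U_i$, with means
\[
\bar M=b\theta_0\av{W_1^2}+\bar B,\qquad \bar B=b\av{W_1W_2}.
\]
By Lemma \ref{l:known}(a) and Markov's inequality, each of the events
\[
\{M\ge\bar M/2,\ B\le2\bar B/c_0\},\qquad\{B\ge\bar B/2,\ M\le2\bar M/c_0\}
\]
has conditional probability at least $c_0/2$. With probability tending to one, the event $\{B>0,\ \theta/2\le M/B\le2\theta\}$ has conditional probability above $1-c_0/2$, and so it meets both of them. Hence, with probability tending to one,
\[
c\ell\le F:=\frac{\sum_iW_i^2}{\sum_{i\ne j}W_iW_j}\le C\ell .
\]
Let $W_*$ be the largest $W_i$, and let $T$ be the sum of the others. We have $W_*^2/(2W_*T+T^2)\le F\le W_*/T$. So there are $c_1,c_2>0$, depending only on $\delta$, such that
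\begin{align}\label{top}
\P(T>0,\ c_1\ell\le W_*/T\le c_2\ell)\to1 .
\end{align}

Write $W_i=f(u_i)$, with $f$ nonincreasing and the $u_i$ independent and uniform on $(0,1)$. Consider the event that one $u_i$ lies in $(0,1/n)$ and all the others exceed $3/n$. Consider also the same event with $(2/n,3/n)$ in place of $(0,1/n)$. Both have probability tending to $e^{-3}$, and $T$ has the same conditional law on both. Under this law, \eqref{top} shows that $f(1/n)\le c_2\ell T$ and $f(2/n)\ge c_1\ell T>0$ with probability tending to one. Thus, for large $n$,
\[
0<f(2/n)\le f(1/n)\le(c_2/c_1)f(2/n).
\]
Now fix $m$. With probability bounded away from zero, no $u_i$ lies in $(0,1/n)$ and $m+1$ of them lie in $(1/n,2/n)$. On this event $W_*/T\le c_2/(c_1m)$. For large $m$ this contradicts \eqref{top}.
\end{proof}

\subsection{Proof of Theorem \ref{t:cons}}
Put $t=n\theta$, so that $t\to\infty$. Since $\theta\le\E W^2\le2\theta$, condition \eqref{L} says that $\E[W^2\one\{W^2>\varepsilon t\}]=o(\theta)$ for all $\varepsilon$. This is equivalent to the first condition in \eqref{crit}. Because $\E W=1$, it implies $\theta\le\sqrt{\varepsilon n\theta}+o(\theta)$, and so $\theta=o(n)$. In view of Lemma \ref{l:theta}, we may assume $\theta=o(n)$ in both directions.

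Then $\theta(v+\lambda^2)\le5\theta^2=o(t)$ and $\E Z_*\le nv\le3t$. By \eqref{exp} with $\gamma=0$, we have $\hth/\theta\topr1$ if and only if $S/t\topr0$. By Lemma \ref{l:psi}(c), this is \eqref{crit} with $s=0$. Finally, the second condition in \eqref{crit} follows from \eqref{L}, since Lemma \ref{l:psi}(b) gives
\[
\frac n{t^2}\E[\psi^2\one\{Z\le t\}]\le C\Bigl(\varepsilon+\frac{\E[W^2\one\{W^2>\varepsilon t\}]}\theta+\frac\theta n\Bigr)
\]
for every $\varepsilon>0$. \qed

\subsection{Proof of Theorem \ref{t:main}}
\emph{Sufficiency.} Put $t=na_n$. We first check that $\theta=o(n)$. Otherwise $n=O(\theta)$ along a subsequence, and (C2) gives $\theta^2=o(t)$ there. Then (C3) and Lemma \ref{l:psi}(b) give $t^2=O(\theta^2t+\theta^4)=o(t^2)$, a contradiction.

By (C3), every subsequence has a further subsequence along which $\rho/t\to\gamma\le1/4$. By (C1), $\P(Z_*>t)\to0$, so Lemma \ref{l:lim} applies. Conditions (C1) and (C3) are \eqref{crit} with $s^2=1-16\gamma^2$. Thus $S/t\tod N(0,s^2)$, and $(\hth-\theta)/a_n\tod N(0,1)$.

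\medskip\noindent
\emph{Necessity.} Assume that $(\hth-\theta)/a_n\tod N(0,1)$.

\emph{Step 1: the denominator.} We have $\hth\ge-1$, while the limit is unbounded below. Hence $a_n=o(\theta)$ and $\hth/\theta\topr1$. Lemma \ref{l:theta} gives $\theta=o(n)$, and Lemma \ref{l:dec}(c) gives
\begin{align}\label{Nn}
N/(ba_n)\tod N(0,1).
\end{align}
From now on let $t=na_n+\kappa$.

\emph{Step 2: $Z_*/t$ and $S/t$ are tight.} By \eqref{Nn} and Lemma \ref{l:dec},
\begin{align}\label{self}
|S|/t=O_p(1)\{1+(Z_*/t)^{1/4}\}.
\end{align}
Given the radii, $|S|\ge\frac12|\sum_i\phi(W_i)|$ with probability at least $c_0$, by Lemma \ref{l:known}(a). So \eqref{self} also holds with $\sum_i\phi(W_i)$ in place of $S$.

Take an independent copy $(W_i')$ of the radii, and let $\Lambda t$ be the largest of the $2n$ values $Z_i,Z_i'$. Given the unordered pairs $\{W_i,W_i'\}$, the differences $\phi(W_i)-\phi(W_i')$ have independent symmetric signs. With conditional probability at least $1/2$, the modulus of their sum is no smaller than their largest modulus. Thus
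\[
\max_i|\phi(W_i)-\phi(W_i')|/t=O_p(1)(1+\Lambda^{1/4}).
\]
Consider the first of the $2n$ values that equals $\Lambda t$. Given its position and size, its partner is distributed as $Z$ conditioned on an upper bound. The partner therefore has mean at most $\E Z\le2t$. By Lemma \ref{l:psi}(a), the left side above is at least $\Lambda/12-O_p(1)$. Hence $\Lambda=O_p(1)$, and \eqref{self} gives $S=O_p(t)$.

\emph{Step 3: $\theta(v+\lambda^2)=o(t)$.} The idea is that otherwise a small change of measure would move $N$ further than a normal tail allows. Suppose that the claim fails. Pass to a subsequence along which $S/t$ converges in law and either $\theta\lambda^2\ge\delta t$ or $\theta v\ge\delta t$, where $\delta>0$. We construct an even function $g$ of $\Y$ such that, for some $\delta'>0$ and all large $n$,
\begin{align}\label{g}
\E g=0,\quad\E g^2\le1,\quad\sup|g|=o(\sqrt n),\quad
\Gamma:=\theta\{(\E gq)^2+2\|\E g\D\|_F^2\}\ge\delta't .
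\end{align}

Suppose first that $\theta\lambda^2\ge\delta t$. Let $\bm e$ be a leading unit eigenvector of $\bSig$. Put $f=\bm e^\top\D\bm e$ and $g=\operatorname{sign}f-\E\operatorname{sign}f$. Then
\[
\|\E g\D\|_F\ge\E|f|\ge\lambda\,\E|p(\bm e^\top\U)^2-1|\ge c\lambda .
\]
The second inequality is Jensen's inequality given $\U$. The third follows from Lemma \ref{l:known}(a), because $p(\bm e^\top\U)^2$ has variance $3\theta_0-1\ge1/2$. So \eqref{g} holds.

Suppose next that $\theta v\ge\delta t$. Fix $\varepsilon>0$ and let $\mathcal A=\{|\psi|>t\}\cup\{q^2>\varepsilon nv\}$. Lemma \ref{l:known}(b) and Markov's inequality give $\P(\mathcal A)=O(1/n)$. Since $\E\psi=0$, the same lemma gives $\E[\psi\one_{\mathcal A}]=O(t/n)$. By \eqref{sq} and \eqref{mom},
\[
\E[q^2\one_{\mathcal A}]=O\bigl(t/n+\theta^{3/2}\rho/\sqrt n\bigr)=o(t/\theta)=o(v),
\]
where we used $\theta^2\rho\le t$ and $\theta=o(n)$. So there are $\varepsilon_n\to0$ for which $\tilde q=q\one\{q^2\le\varepsilon_nnv\}$ satisfies $\E\tilde q^2\sim v$. The function $g=(\tilde q-\E\tilde q)/\sqrt v$ has $\E gq\sim\sqrt v$, and \eqref{g} holds again.

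Fix $u\ge1$. For large $n$, let $\P_u$ be the law under which the observations are i.i.d.\ with density $1+ug/\sqrt n\in[0,2]$ relative to their original law. By the Cauchy--Schwarz inequality, every event $\mathcal E$ satisfies
\begin{align}\label{cm}
\P_u(\mathcal E)^2\le(1+u^2/n)^n\,\P(\mathcal E)\le e^{u^2}\P(\mathcal E).
\end{align}
By Step 2 and Lemma \ref{l:known}(b), we can fix $x$, independent of $u$, such that $n\P(|\psi|>xt\text{ or }Z>xt)\le1/20$ for large $n$. Outside an event of $\P_u$-probability at most $1/10$,
\[
nN=b\sum_i\psi_i\one\{|\psi_i|\le xt\}+n\av{\tilde K}+n\Delta .
\]
Here $\tilde K$ is the symmetrization of $K$ after $q_1G_{12}$ is multiplied by $\one\{Z_1\le xt\}$. It is degenerate under $\P$, and $\|\tilde K\|=O(t)$ by Lemma \ref{l:dec} and \eqref{el}. We bound the three terms under $\P_u$, with implied constants independent of $u$.

The first term has mean $O(ut)$ and variance $O(t^2)$, by Lemma \ref{l:known}(b) and the Cauchy--Schwarz inequality. The third is $o_p(t)$, by Lemma \ref{l:dec}(a) and \eqref{cm}. For the second, all terms of $\tilde K$ except $-\theta(q_1q_2+2h)$ are odd in $\Y_1$, whereas $g$ is even. Hence
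\[
\E_u\,n\av{\tilde K}=u^2\E(g_1g_2\tilde K)=-u^2\Gamma .
\]
Furthermore, $\E_u(\tilde K\mid\Y_1)=un^{-1/2}\E(g_2\tilde K\mid\Y_1)$. So
\[
\var_u(n\av{\tilde K})\le Cn\E_u\{\E_u(\tilde K\mid\Y_1)\}^2+C\E_u\tilde K^2=O(u^2t^2).
\]
By Chebyshev's inequality, for each sufficiently large $u$ we have $\P_u(nN\le-\delta'u^2t/2)\ge1/2$ for all large $n$. Since $t\ge na_n$ and $b\le3$, \eqref{cm} and \eqref{Nn} give
\[
\Phi(-\delta'u^2/6)\ge e^{-u^2}/4 .
\]
The left side is at most $\exp(-\delta'^2u^4/72)$, so this is false for large $u$.

\emph{Step 4: the three conditions.} Note that $\rho\le2t$. Every subsequence thus has a further subsequence along which $na_n/t\to a$, $\rho/t\to\gamma$, and $S/t$ has a limit law $\mathcal L$. By Steps 1--3, Lemma \ref{l:lim} applies and gives
\[
\mathcal L*N(0,16\gamma^2)=N(0,a^2).
\]
Dividing characteristic functions, we find $a\ge4\gamma$ and $\mathcal L=N(0,a^2-16\gamma^2)$. Also $t=na_n+\kappa\le na_n+\rho+o(t)$, so $1\le a+\gamma$ and $a\ge4/5$. Hence $t\asymp na_n$, and Step 3 is (C2). Finally, $S/(na_n)\tod N(0,1-16\gamma^2/a^2)$ and $\rho/(na_n)\to\gamma/a$. Lemma \ref{l:psi}(c), with $na_n$ in place of $t$, gives (C1) and (C3) along this subsequence. The initial subsequence was arbitrary, so the conditions hold along the whole sequence. \qed

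\subsection{Proof of Theorem \ref{t:ci}}
Let $t=na_n$. By Theorem \ref{t:main} and its proof, $\theta=o(n)$. Passing to subsequences, we may assume that $\rho/t\to\gamma$ and that \eqref{trunc} holds with $s^2=1-16\gamma^2$.

For a U-statistic $F$, define the seminorm $J(F)$ by $J(F)^2=\frac{n-1}n\sum_i(F^{(i)}-F)^2$. If $F$ has a square integrable degenerate kernel of order $m\le4$, then
\begin{align}\label{J}
\E J(F)^2=(n-1)(\var F^{(1)}-\var F)=\frac{m(n-1)}{n-m}\var F\le C\|F\|^2 .
\end{align}
In particular $J(B)\topr0$, by Lemma \ref{l:dec}(c). The triangle inequality gives
\[
|BJ_n-J(N)|\le|\hth-\theta|\,J(B)=o_p(a_n).
\]
Let $F=\av{y_1}-2\gamma\av H$. The event $Z_*\le\varepsilon_nt$ has probability tending to one. On it, the proof of Lemma \ref{l:lim} shows that $N/(bt)-F$ equals a sum of degenerate U-statistics, each of norm $o(1/n)$. The same identity holds for the leave-one-out versions. By \eqref{J},
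\[
J(N)/(ba_n)=nJ(F)+o_p(1).
\]
With $\bar H_i=(n-1)^{-1}\sum_{j\ne i}H_{ij}$,
\[
F-F^{(i)}=\frac{y_i-\av{y_1}}{n-1}-\frac{4\gamma(\bar H_i-\av H)}{n-2}.
\]
Both $\av{y_1}$ and $\gamma\av H$ are $O_p(1/n)$, so their contribution to $nJ(F)$ is $o_p(1)$. By \eqref{trunc}, $\sum_iy_i^2\topr s^2$.

If $\gamma>0$, we need two more limits, and both follow from \eqref{H}. First,
\[
\sum_i\bar H_i^2=\frac1{(n-1)^2}\sum_{i\ne j}H_{ij}^2+\frac1{(n-1)^2}\sum_{i,j,l\text{ distinct}}H_{ij}H_{il}\topr2 .
\]
Indeed, the first term has mean tending to $2$ and variance $O(1/n)$. Two summands of the second term are orthogonal unless they have the same pair $\{j,l\}$ or the same set $\{i,j,l\}$. Its second moment is thus at most $C(\|H_2\|^2+\|H\|_4^4/n)\to0$. Second, $y_1H_{12}$ is the sum of the centered variable $(\cH y)(\Y_2)$ and a degenerate kernel. Hence
\[
\E\Bigl(\sum_iy_i\bar H_i\Bigr)^2\le C\bigl(n\|\cH\|_{\rm op}^2\|y\|^2+\|y\|_4^2\|H\|_4^2\bigr)\to0 .
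\]

Therefore $J_n^2/a_n^2\topr s^2+32\gamma^2$. Lemma \ref{l:dec}(c) gives $T_3/(tT_2)\topr\gamma$. We conclude that
\[
\hat a_n^2/a_n^2\topr\max(s^2+16\gamma^2,\ s^2/2+16\gamma^2)=1 ,
\]
and the coverage statement follows from Slutsky's theorem. \qed

\subsection{Proof of \eqref{sig} and Corollary \ref{c:lin}}
Put $\omega=\tr(\bSig+2\bSig^2)^2=\rho+4\rho_3+4\rho_4$. A homogeneous polynomial of degree $2m$ in $\Y$ has $\eta_m$ times the mean that it has under $N(\bm0,\bSig)$. The moments of normal quadratic forms therefore give
\begin{gather*}
\E Q^4=\eta_4(b^2+8\omega+8\rho^2+16\rho_4),\\
\E Q^2(Q+2R)=\eta_3(b^2+4\omega),\qquad \E(Q+2R)^2=\theta(b^2+2\omega).
\end{gather*}
Substituting these into $b^2\sigma^2=\E\{Q^2-2\theta(Q+2R)\}^2-\theta^2b^2$ proves \eqref{sig}.

For the corollary, take $a_n=\sigma/\sqrt n$ and $t=\sqrt n\sigma$. Since $\kappa=o(t)$, (C2) holds and $\rho=o(t)$. Condition (C3) becomes $\E[\psi^2\one\{Z>t\}]=o(\sigma^2)$. By Lemma \ref{l:psi}(a), this is \eqref{lind} for $\varepsilon=1$. Given that case, both (C1) and \eqref{lind} are equivalent to $n\P(Z>\varepsilon t)\to0$ for all $\varepsilon>0$. \qed

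\subsection{Proof of Theorem \ref{t:be}}
Let $F(y)=\min(y^2,|y|^3)$. Let $g_i=g(\Y_i)$ be centered with $n\E g_1^2=1$. Let $\Xi$ be a statistic, and let $\Xi_i$ be a statistic that does not involve $\Y_i$. Theorem 2.1 of \citet{CS} states that
\[
\sup_z\Bigl|\P\Bigl(\sum_ig_i+\Xi\le z\Bigr)-\Phi(z)\Bigr|
\le6.1\,n\E F(g_1)+\E\Bigl|\Xi\sum_ig_i\Bigr|+\sum_i\E|g_i(\Xi-\Xi_i)| .
\]
Suppose that $\Xi$ is a U-statistic of order at most four, and take $\Xi_i=\E(\Xi\mid\Y_j,\,j\ne i)$. The Hoeffding decomposition gives $\sum_i\|\Xi-\Xi_i\|^2\le4\|\Xi\|^2$. The bound is then at most $6.1\,n\E F(g_1)+3\|\Xi\|$.

By \eqref{sq}, \eqref{mom} and \eqref{el}, $\|q^2\|\le C(\sigma+\kappa)$ and $\|R\|\le C\kappa$. Since $\|q_1G_{12}\|^2=\E q^2R$, Lemma \ref{l:dec} gives $\|K\|\le C(\sigma+\kappa)$.

Put $\delta=\sqrt{\theta/n}$. We may assume that $\delta$ is below a small absolute constant. By Lemma \ref{l:dec}(c), $\P(B=0)\le C\delta^2$. Let $|x|\le\delta^{-1/2}$. When $B>0$, the inequality $\sqrt n(\hth-\theta)/\sigma\le x$ is equivalent to $n^{-1/2}\sum_i\ell(\Y_i)+\Xi\le x$, where
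\[
\ell=\frac\psi\sigma-\frac{2x(q+2r)}{b\sqrt n},\qquad
\Xi=\frac{\sqrt n(\av K+\Delta)}{b\sigma}-\frac{x\Delta'}b .
\]
By Lemma \ref{l:dec}, $\|\ell-\psi/\sigma\|\le C|x|\delta\le1/2$ and $\|\Xi\|\le C\{\kappa/(\sqrt n\sigma)+\delta\}$. Since $F(y+y')\le8F(y)+8y'^2$,
\[
n\E F\Bigl(\frac\ell{\sqrt n\|\ell\|}\Bigr)\le C\Bigl\{n\E F\Bigl(\frac\psi{\sqrt n\sigma}\Bigr)+x^2\delta^2\Bigr\},\qquad x^2\delta^2\le\delta .
\]
Apply the inequality of Chen and Shao after dividing by $\|\ell\|$, and note that
\[
|\Phi(x/\|\ell\|)-\Phi(x)|\le C\delta x^2e^{-x^2/8}\le C\delta .
\]
This proves the bound for $|x|\le\delta^{-1/2}$. For larger $|x|$ it follows by monotonicity, because $\Phi(-\delta^{-1/2})\le\delta$. \qed

\end{document}
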